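# Multiscale Tilting for High-Dimensional Sparse Fourier Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based sparse Fourier algorithms break down when every frequency collides, or nearly collides, with another in every projection. The multiscale algorithm of Choi, Christlieb and Wang [1] assumes that this worst case scenario does not occur. We show that one fixed family of $O(d\log s)$ planes, or of $O(d\log^2 s)$ lines, excludes it stably for all $s$-sparse signals in $d$ variables. The frequencies may be arbitrary real vectors, with no restriction on bandwidth or spacing, and the projections have integer entries with $(d\log s)^{O(1)}$ bits. For $d\ge3$ the number of planes has optimal order, and the number of lines is within a factor $O(\log s)$ of optimal. With $(d\log s)^{O(1)}$ lines, $O(\log d)+(\log s)^{O(1)}$ bits suffice. Noisy data on these lines determine the spectrum with the optimal noise amplification $O(\sqrt s)$.

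## 1 Introduction

Sparse Fourier algorithms recover a signal with $s$ modes at a cost governed mainly by $s$ rather than by the bandwidth $N$. In one dimension, randomized methods go back to [3] and deterministic ones to [4]. The phase-shift method [5] reads a frequency from the ratio of two short transforms. Its multiscale version [6] tolerates noise by using $O(\log N)$ shifts.

In $d$ dimensions, sampling along a line projects the frequencies onto that line, and different frequencies may collide. For integer frequencies, unwrapping along $(1,N,\dots,N^{d-1})$ avoids collisions but requires numbers with $d\log N$ bits. For this reason [2] uses partial unwrapping and tilts the axes when it gets stuck. The noisy algorithm of [1] has $\Theta(sd\log N)$ average-case sampling complexity, provided that it does not get stuck. Other approaches use a rank-1 lattice built for a known finite set of candidate frequencies [7], choose further samples adaptively [8], or draw random lines for a fixed signal [9].

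How many projections are needed if they must serve all signals at once? In the plane, $s+1$ directions determine any $s$ points [10]. Matoušek, Přívětivý and Škovroň [11] reduced this to $O(\log s\log\log s)$ generic directions. Their theorem concerns exact uniqueness and gives no estimate for near collisions. In $\mathbb R^d$, Dym et al. [12] show that $(d-1)s+1$ directions suffice and that order $d\log s$ are necessary. Their stability estimate, a distortion of about $s^2$, uses about $ds^2$ directions.

In this paper we obtain stability with nearly the minimal number of projections. We construct integer matrices, with absolute row sums at most $H$, such that for any $s$ frequencies a typical matrix shrinks no distance within a subset containing most of them.

| Sampling sets | Number | $\log H$ |
|---|---|---|
| planes (Theorem 2) | $O(d\log s)$ | $(d\log s)^{O(1)}$ |
| lines (Theorem 2) | $O(d\log^2 s)$ | $(d\log s)^{O(1)}$ |
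| lines (Theorem 3) | $(d\log s)^{O(1)}$ | $O(\log d)+(\log s)^{O(1)}$ |

The quantity $\log H$ is the price of tilting in a multiscale method, since the projected bandwidth is at most $NH$. The lines of Theorem 2 are unwrapping directions $(1,t,\dots,t^{d-1})$ whose base $t$ has two nonzero binary digits.

The proof gives each frequency $\log s$ characteristic scales per linear functional. A near collision ties together the sizes of three functionals of the difference of two frequencies. One of the two frequencies must account for two of the three sizes, and this can happen for only a few bases.

The scales come from the heavy–light device of Sleator and Tarjan [13]. The comparison of terms is the usual Newton polygon argument, and the count of exponents is in the spirit of Erdős and Newman [14]. Theorem 3 adapts the lossless condensers of Ta-Shma, Umans and Zuckerman [15], built on Nisan–Wigderson designs [16], to real vectors at arbitrary scales.

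Our results concern where to sample and what noisy data determine. We do not prove a new runtime bound, and the polynomials in the table have large degrees.

Section 2 fixes the notation and the noise model. Section 3 analyzes a single projection, and Section 4 constructs the families. Section 5 treats noise, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Review

In this section we define the property that excludes the worst case scenario. Throughout, $s,d\ge2$, logarithms have base $2$, $\ell=\lceil\log s\rceil$, and $\|\cdot\|$ is the maximum norm. An $s$-sparse signal is

$$f(x)=\sum_{w\in A}a_we^{2\pi i\,w\cdot x},\qquad A\subset\mathbb R^d,\quad |A|\le s.$$

For a matrix $L$ with $d$ columns, the restriction $x\mapsto f(L^Tx)$ has frequencies $Lw$. One row corresponds to sampling on a line, and two rows to sampling on a plane.

**Definition.** Integer matrices $L_1,\dots,L_k$ form an *$(s,\epsilon)$-resolving family* if every $A\subset\mathbb R^d$ with $|A|\le s$ has subsets $A_1,\dots,A_k$ such that each point of $A$ lies in at least $(1-\epsilon)k$ of them and

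$$\|L_i(v-w)\|\ge\|v-w\|\qquad\text{for all }v,w\in A_i.$$

The *height* $H$ of the family is the largest absolute row sum of its matrices. We say that $L_i$ *keeps* the points of $A_i$ and *discards* the others.

Thus $L_i$ has distortion at most $H$ on the points it keeps. Resolving families can be composed, by applying the second family to $L_i(A_i)$. The numbers of matrices and the height bounds then multiply, and the values of $\epsilon$ add.

**Lemma 1.** *Consider an $(s,\epsilon)$-resolving family and a set $A$ with $2\le|A|\le s$. Let $r_w$ be the distance from $w$ to $A\setminus\{w\}$. For some $i$, at least $(1-2\epsilon)|A|$ points $w\in A$ satisfy*

$$\|L_i(w-v)\|\ge r_w/2\qquad\text{for all }v\in A\setminus\{w\}. \tag{2.1}$$

*Proof.* Choose $i$ with $|A\setminus A_i|\le\epsilon|A|$. If a kept point $w$ violates (2.1) because of $v$, then $v$ is discarded. Two kept points $w\ne w'$ cannot do so because of the same $v$, since that would give

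$$\|L_i(w-w')\|<(r_w+r_{w'})/2\le\|w-w'\|.$$

Hence at most $\epsilon|A|$ kept points violate (2.1). ∎

For $\epsilon=1/8$, some projection therefore isolates three quarters of the frequencies. The same holds for every set that remains after recovered modes are subtracted, so there is no worst case scenario.

The next proposition limits what can be achieved. Its first part is the cube construction of [11, 12].

**Proposition 1.** *Suppose that $k$ matrices with $b<d$ rows each are $(s,\epsilon)$-resolving for some $\epsilon<1/2$. Then $k>\lfloor(d-1)/b\rfloor\lfloor\log s\rfloor$. If $b=1$, then also $kH>\sqrt s-1$.*

*Proof.* By Lemma 1, no nonzero $s$-sparse signal has all its restrictions equal to zero.

If the first bound fails, split the matrices into at most $\lfloor\log s\rfloor$ groups of at most $\lfloor(d-1)/b\rfloor$ each. Group $j$ has a common null vector $u_j\ne0$. The signal $\prod_j(1-e^{2\pi i\,u_j\cdot x})$ is nonzero and $s$-sparse, and all its restrictions vanish.

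For the second bound, put $M=kH+1$ and consider signals with frequencies in $\{1,\dots,M\}^2\times\{0\}^{d-2}$. Their vanishing on all $k$ lines imposes at most $kHM<M^2$ linear conditions. Hence $s<M^2$. ∎

### 2.2 Noise Model

Given directions $z_1,\dots,z_k$, we observe $f(xz_i)$ for $|x|\le T$, with an arbitrary error of bounded modulus. Such data cannot distinguish arbitrarily close frequencies, so we measure errors at a prescribed resolution.

For $r>0$, join two points of $A$ when their distance is less than $r$, and call the connected components *$r$-clusters*. Each has diameter less than $sr$. Define

$$E_f(r)=\sum_{r\text{-clusters }C}\ \Big|\sum_{w\in C}a_w\Big|. \tag{2.2}$$

This quantity increases to $\sum_w|a_w|$ as $r$ decreases to $0$. For two signals $f$ and $g$, the value $E_{f-g}(r)$ is the $\ell_1$ distance between their spectra at resolution $r$. For integer frequencies and $r=1$, it is the $\ell_1$ distance between their coefficient vectors.

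## 3 Multiscale Tilting

In this section we identify the frequencies that a given unwrapping map

$$U_t(w)=w_0+w_1t+\dots+w_{d-1}t^{d-1}$$

has to discard. A set $A\subset\mathbb R^d$ with $|A|\le s$ is fixed throughout.

### 3.1 Description of the Scales

**Lemma 2.** *Let $\varphi:A\to\mathbb R$. Each point of $A$ can be given at most $\ell$ real labels so that, whenever $\varphi(v)\ne\varphi(w)$, one of $v,w$ has a label $u$ with*

$$u\le\log|\varphi(v)-\varphi(w)|\le u+\ell. \tag{3.1}$$

*Proof.* If $\varphi$ is constant, assign no labels. Otherwise sort its values and cut the set in two at a largest gap, of length $g$. Give the label $\log g$ to every point of the smaller part, breaking ties arbitrarily, and repeat the procedure in both parts.

Whenever a point receives a label, the size of its part at least halves. It therefore receives at most $\ell$ labels. Two points with different values are separated by some cut, and at that cut $g\le|\varphi(v)-\varphi(w)|\le sg$. ∎

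We say that the point labeled at this cut *owns* the difference $\varphi(v)-\varphi(w)$. Let $D_r(w)$ be the labels of $w$ for the coordinate function with index $r\in\{0,\dots,d-1\}$. Let $D^m(w)$ be its labels for $U_{2^m}$. Put

$$W=\ell+\lceil\log(8d^2)\rceil .$$

A point $w$ is *crowded at $m$* if there are $r\ne r'$, $u\in D_r(w)$ and $u'\in D_{r'}(w)$ with

$$|u-u'+(r-r')m|\le W. \tag{3.2}$$

It is *resonant at $(m,n)$* if there are $r$, $u\in D_r(w)$ and $u'\in D^m(w)$ with

$$|u-u'+rm-n|\le W. \tag{3.3}$$

Both conditions involve only the labels of a single point.

### 3.2 Analysis of Multiscale Tilting

The following theorem shows that these two conditions account for all near collisions.

**Theorem 1.** *Let $m\ge0$. Let $v,w\in A$ be distinct points, neither crowded at $m$, and put $\delta=v-w$. Then*

$$\max\Big\{\Big|\sum_r\delta_r2^{mr}\Big|,\ \Big|\sum_r r\,\delta_r2^{mr}\Big|\Big\}\ge\frac{\|\delta\|}{2d}. \tag{3.4}$$

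*If in addition $2^n\ge16d^3$ and neither point is resonant at $(m,n)$, then*

$$|U_t(\delta)|\ge2^{-n-4}\|\delta\|\qquad\text{for }t=2^m+2^{m-n}. \tag{3.5}$$

*Proof.* Write

$$c_r=\delta_r2^{mr},\qquad M=\max_r|c_r|\ge\|\delta\|,\qquad P=\sum_rc_r,\qquad Q=\sum_r rc_r .$$

Call an index $r$ *large* if $|c_r|\ge M/(8d^2)$. For two large indices $r,r'$, the numbers $\log|c_r|$ and $\log|c_{r'}|$ differ by at most $\log(8d^2)$. If one point owned both $\delta_r$ and $\delta_{r'}$, then (3.1) would make it crowded. Hence there are at most two large indices, and if there are two, each of $v,w$ owns one of the corresponding differences.

Choose $r$ with $|c_r|=M$. Let $r'$ be the other large index, or any index different from $r$ if there is none. Then

$$|Q-r'P|=\Big|\sum_j(j-r')c_j\Big|\ge M-d^2\cdot\frac{M}{8d^2}=\frac{7M}{8}. \tag{3.6}$$

The left side is at most $d\max\{|P|,|Q|\}$, which proves (3.4).

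For (3.5), put $\theta=2^{-n}$, so that $U_t(\delta)=\sum_jc_j(1+\theta)^j$. Since $0\le(1+\theta)^j-1-j\theta\le(j\theta)^2$ for $j<d$,

$$|U_t(\delta)-P-\theta Q|\le d^3\theta^2M\le\theta M/16 .$$

Suppose that $|U_t(\delta)|<\theta M/16$. Then $|P+\theta Q|\le\theta M/8$. Since $|Q|\le d^2M/2$, we get $|P|\le d^2\theta M\le M/(16d)$. Now (3.6) gives $|Q|\ge3M/4$, and therefore

$$\theta M/2\le|P|\le d^2\theta M. \tag{3.7}$$

Moreover,

$$|c_{r'}|\ge M-|P|-d\cdot\frac{M}{8d^2}\ge\frac M2 .$$

So both $r$ and $r'$ are large, and each of $v,w$ owns one of $\delta_r,\delta_{r'}$.

By (3.7), the difference $P=U_{2^m}(v)-U_{2^m}(w)$ is nonzero, so it also has an owner. That point owns $\delta_j$ for some $j\in\{r,r'\}$. From (3.7) and $M/2\le|c_j|\le M$ we obtain

$$\big|\log|\delta_j|+jm-n-\log|P|\big|\le\log(2d^2).$$

By (3.1), the owner is resonant at $(m,n)$, a contradiction. Hence $|U_t(\delta)|\ge\theta M/16\ge2^{-n-4}\|\delta\|$. ∎

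## 4 Algorithm

In this section we choose the exponents so that no point of any set is often crowded or resonant. We then shorten the entries of the resulting directions.

### 4.1 Choice of the Exponents

The labels may depend on the exponents in any way. The next lemma shows that $V$ labels can nevertheless be matched to only $O(V)$ random exponents.

**Lemma 3.** *Let $x_1,\dots,x_k$ be independent, each uniform on $R$ consecutive integers. For each $i$, fix a set $G_i$ of at most $2d$ affine functions whose slopes have modulus at least $1$. Let $V$ be a positive integer with*

$$R\ge4(2dkV^2)^2(2VW+1). \tag{4.1}$$

*With probability at least $1-4^{-V}$, the following holds for every $y\in\mathbb R^V$. Fewer than $2V$ indices $i$ admit $\alpha\ne\beta$ and $g\in G_i$ with*

$$|y_\alpha-y_\beta+g(x_i)|\le W. \tag{4.2}$$

*Proof.* Fix $2V$ distinct indices and a triple $(\alpha,\beta,g)$ for each. There are at most $(2dkV^2)^{2V}$ such choices. The pairs $\{\alpha,\beta\}$ form a multigraph with $V$ vertices and $2V$ edges. Take a spanning forest and condition on the variables $x_i$ belonging to its edges.

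At least $V$ edges remain, and each closes a cycle of length at most $V$ with the forest. Suppose that some $y$ satisfies all $2V$ inequalities. Adding them with suitable signs around such a cycle eliminates $y$. This confines the variable of the remaining edge to an interval of length at most $2VW$, determined by the conditioning.

These variables are independent, so the fixed choice is feasible with probability at most $((2VW+1)/R)^V$. A union bound and (4.1) finish the proof. ∎

**Algorithm 1 (Construction of the projections).** The input is $d$, $s$ and $\epsilon\in(0,1)$.

1. Set $p=\lceil4d\ell/\epsilon\rceil$ and $q=\lceil8\ell/\epsilon\rceil$.
2. Let $R$ be the right side of (4.1) with $k=pq$ and $V=2p\ell$.
3. For $i\le p$ and $j\le q$, draw independent uniform integers $m_i\in[2R,3R)$ and $n_{ij}\in[R,2R)$.
4. With $t_i=2^{m_i}$ and $t_{ij}=2^{m_i}+2^{m_i-n_{ij}}$, output

$$L_i=2d\begin{pmatrix}1&t_i&t_i^2&\cdots&t_i^{d-1}\\0&t_i&2t_i^2&\cdots&(d-1)t_i^{d-1}\end{pmatrix},\qquad z_{ij}=2^{n_{ij}+4}\,(1,t_{ij},\dots,t_{ij}^{d-1}).$$

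### 4.2 Number of Projections

The algorithm is run once, and its output serves all signals.

**Theorem 2.** *With probability at least $1-2s^{-2d}$, both of the following families are $(s,\epsilon)$-resolving:*

- *the $O(\epsilon^{-1}d\log s)$ two-row matrices $L_i$;*
- *the $O(\epsilon^{-2}d\log^2s)$ directions $z_{ij}$.*

*Their heights satisfy $\log H\le(d\ell/\epsilon)^{O(1)}$.*

*Proof.* First apply Lemma 3 to the $m_i$, with $V=d\ell$ and the functions $g(x)=cx$ for integers $0<|c|<d$. Then fix the $m_i$ and apply it to the $n_{ij}$, with $V=2p\ell$ and the functions $g(x)=rm_i-x$ for $0\le r<d$. Both conclusions hold with probability at least $1-2\cdot4^{-d\ell}\ge1-2s^{-2d}$. Assume that they do.

Let $A$ be any set of at most $s$ points, and let $w\in A$. The sets $D_r(w)$ contain at most $d\ell$ labels in total. List them as a vector $y$, padded arbitrarily. Condition (3.2) has the form (4.2), so $w$ is crowded at $m_i$ for fewer than $2d\ell\le\epsilon p/2$ indices $i$.

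The sets $D_r(w)$ and $D^{m_i}(w)$ together contain at most $(d+p)\ell\le2p\ell$ labels. Condition (3.3) also has the form (4.2). Hence $w$ is resonant at $(m_i,n_{ij})$ for fewer than $4p\ell\le\epsilon pq/2$ pairs $(i,j)$.

Let $L_i$ discard the points crowded at $m_i$. Let $z_{ij}$ discard these points and those resonant at $(m_i,n_{ij})$. Each point is discarded by at most an $\epsilon$ fraction of either family. Since $2^{n_{ij}}\ge2^R\ge16d^3$, Theorem 1 gives the required inequality for the kept points. Finally, all entries are integers and $\log H=O(dR)$. ∎

For fixed $\epsilon<1/2$, Proposition 1 shows that the number of planes has optimal order when $d\ge3$. It also shows that the number of lines is within a factor $O(\log s)$ of optimal.

**Remark 1.** More directions allow a fully explicit choice. Take $p=\lceil(d\ell)^2/\epsilon\rceil$, $q=\lceil2d\ell^2/\epsilon\rceil$, $m_i=3W(q+i)$ and $n_{ij}=3Wj$. A given pair of labels satisfies (3.2) for at most one $i$. For fixed $i$, a given pair satisfies (3.3) for at most one $j$. A point is thus crowded for at most $(d\ell)^2/2$ indices $i$, and for each $i$ it is resonant for at most $d\ell^2$ indices $j$. By Theorem 1, these $O(\epsilon^{-2}d^3\log^4s)$ directions are $(s,\epsilon)$-resolving.

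### 4.3 Word Length

Partial unwrapping was introduced in [2] because full unwrapping requires words whose length is linear in $d$. Here we make the dependence logarithmic, by first reducing the dimension with matrices of small height.

**Lemma 4.** *There is an absolute constant $C$ such that, for every $d\ge256$, there is an $(s,\,Cd^{-1/9}\ell)$-resolving family of at most $(2d)^{63}$ matrices with $\lfloor\sqrt d\rfloor$ rows and height at most $20d^2$.*

*Proof.* Choose $n$ with $d<2^n\le2d$, and put $\lambda=2n$ and $m=\lfloor d^{1/8}\rfloor$.

By [17], there is a map $\xi:\{0,1\}^\lambda\to\{\pm1\}^d$ whose value at a uniform argument has unbiased, four-wise independent entries. Thus $\mathbb E(\xi\cdot\delta)^2=\|\delta\|_2^2$ and $\mathbb E(\xi\cdot\delta)^4\le3\|\delta\|_2^4$. The Paley–Zygmund inequality gives

$$\Pr\big(|\xi\cdot\delta|\ge\|\delta\|/2\big)\ge3/16\qquad\text{for every }\delta\in\mathbb R^d. \tag{4.3}$$

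We also need sets $S_1,\dots,S_m$ of size $\lambda$, in a universe of size $32\lambda$, with pairwise intersections at most $\lambda/8$. Divide the universe into $\lambda$ blocks of size $32$, and consider sets with one element in each block. A random such set meets a fixed one in at least $\lambda/8$ elements with probability at most $(e/4)^{\lambda/8}\le2^{-\lambda/16}<1/m$. The sets can therefore be chosen greedily.

*The matrices.* For $y\in\{0,1\}^{32\lambda}$, put $\xi_j=\xi(y|_{S_j})$. There is one matrix for each pair $(j,y')$, where $j\le m$ and $y'$ assigns the bits outside $S_j$. Its rows are all the values taken by $20m\,\xi_1,\dots,20m\,\xi_{j-1}$ as $y$ ranges over the completions of $y'$. There are at most $m2^{\lambda/8}\le\sqrt d$ such rows, and we pad with zero rows. The number of matrices is $m2^{31\lambda}\le(2d)^{63}$, and their height is at most $20md$.

*The discarded points.* Fix $A$. For $w\in A$, a string $y$, a scale $\rho\in2^{\mathbb Z}$ and $0\le j\le m$, let $N_j(w)$ be the set of $x\in A$ satisfying

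$$\|x-w\|\le2(2m-j)\rho,\qquad|\xi_l\cdot(x-w)|\le\frac{(2m-j)\rho}{10m}\quad(1\le l\le j).$$

These sets contain $w$ and decrease with $j$. Say that $w$ *halves at $(\rho,j)$* if $|N_j(w)|\le|N_{j-1}(w)|/2$.

The set $N_0(w)$ is the ball in $A$ of radius $4m\rho$ about $w$. The set $N_m(w)$ contains the ball of radius $\rho/(10d)$. For fixed $w$ and $y$, the total number of halvings is therefore at most

$$\sum_\rho\log\frac{|N_0(w)|}{|N_m(w)|}\le\lceil\log(40md)\rceil\,\ell, \tag{4.4}$$

by telescoping the logarithms of the sizes of the balls.

The matrix $(j,y')$ discards $w$ if the expected number of scales $\rho$ at which $w$ halves at $(\rho,j)$ is at least $3/32$. The expectation is over a uniform completion of $y'$. By (4.4) and Markov's inequality, the fraction of matrices that discard $w$ is at most

$$\frac{32\lceil\log(40md)\rceil\,\ell}{3m}\le Cd^{-1/9}\ell .$$

*The kept points.* Suppose that the matrix $L$ of $(j,y')$ keeps $v$ and $w$, and that $\delta=v-w$ satisfies $\|L\delta\|<\|\delta\|$. Choose $\rho$ with $\rho\le\|\delta\|<2\rho$. For every completion we have $|\xi_l\cdot\delta|<\rho/(10m)$ for all $l<j$. Hence

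$$N_j(v)\cup N_j(w)\subset N_{j-1}(v)\cap N_{j-1}(w).$$

By (4.3), at least $3/16$ of the completions satisfy $|\xi_j\cdot\delta|\ge\rho/2>2\rho/5$. For these, $N_j(v)$ and $N_j(w)$ are disjoint, so one of $v,w$ halves at $(\rho,j)$. One of the two points does so for at least $3/32$ of the completions. That point was discarded, a contradiction. ∎

**Theorem 3.** *For all $d,s\ge2$ and $\epsilon\in(0,1/2)$, there is an $(s,\epsilon)$-resolving family of $(d\ell/\epsilon)^{O(1)}$ directions with*

$$\log H\le O(\log d)+(\ell/\epsilon)^{O(1)}.$$

*Proof.* Take $C\ge1$ in Lemma 4 and put $D=(4C\ell/\epsilon)^9$. Starting from $d_0=d$, apply the lemma to pass from dimension $d_i$ to $d_{i+1}=\lfloor\sqrt{d_i}\rfloor$, as long as $d_i\ge D$.

Over these steps the numbers $d_i^{-1/9}$ at least double, so the discarded fractions sum to at most $2CD^{-1/9}\ell=\epsilon/2$. Since $\prod_id_i\le d^2$, the composed family has size and height $d^{O(1)}$. The final dimension lies in $[2,D)$. Compose with the directions of Theorem 2 in that dimension, with parameter $\epsilon/2$. ∎

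For integer frequencies in $[-N/2,N/2)^d$ and fixed $\epsilon$, each restriction is thus a sparse trigonometric polynomial whose frequencies have $O(\log(Nd))+(\log s)^{O(1)}$ bits. The directions do not depend on $N$.

## 5 Stability Under Noise

In this section, $z_1,\dots,z_k$ is any $(s,1/8)$-resolving family of directions of height $H$, such as those of Theorems 2 and 3.

### 5.1 Accuracy of the Coefficients

The next theorem shows that $H$ affects only the length of the sampled segments. It does not affect the amplification of noise.

**Theorem 4.** *Let $\sigma,\Delta>0$ and $\Lambda\ge2$, and put*

$$T=(sH\Lambda)^{\lceil\log\Lambda\rceil+1}/\Delta .$$

*Let $h$ be an $s$-sparse signal whose coefficients satisfy $\sum_w|a_w|\le\Lambda\sigma$. If $|h(xz_i)|\le\sigma$ for all $i$ and all $|x|\le T$, then*

$$E_h(\Delta)\le9\sqrt s\,\sigma .$$

*Proof.* Write $E=E_h$ and $K=sH\Lambda$. We may assume $E(\Delta)>\sigma$. Since $E\le\Lambda\sigma$, there is a scale $r=\Delta K^{-j}$, with $0\le j<\lceil\log\Lambda\rceil$, such that $E(r/K)\le2E(r)$.

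Choose one representative $v$ in every $(r/K)$-cluster, and let $b_v$ be the sum of the coefficients in that cluster. Then $\sum_v|b_v|=E(r/K)\le2E(r)$. Apply the resolving property to the set of representatives. By averaging, some direction $z$ discards representatives whose weights $|b_v|$ sum to at most $E(r)/4$.

For each $r$-cluster $C$, let $Y_C$ be the set of values $z\cdot v$ at its kept representatives. The sets $Y_C$ are at mutual distance at least $r$. Choose $|\omega_C|=1$ with $\omega_C\sum_{w\in C}a_w\ge0$, and define

$$\psi(y)=\sum_{C:\,Y_C\ne\emptyset}\omega_C\Big(1-\frac2r\operatorname{dist}(y,Y_C)\Big)_+ .$$

At most one summand is nonzero at any point. Hence $|\psi|\le1$, the function $\psi$ is $(2/r)$-Lipschitz, and its support has measure at most $sr$. It equals $\omega_C$ on $Y_C$, so

$$\Big|\sum_vb_v\psi(z\cdot v)\Big|\ge E(r)-2\cdot\frac{E(r)}4=\frac{E(r)}2 .$$

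Moving a frequency to its representative changes its projection by at most $Hsr/K=r/\Lambda$. Therefore

$$\Big|\sum_wa_w\psi(z\cdot w)\Big|\ge\frac{E(r)}2-2\sigma. \tag{5.1}$$

We now bound the same sum using the data. Write $\psi(y)=\int\hat\psi(x)e^{2\pi ixy}\,dx$. We have $\|\psi\|_2^2\le sr$ and $\|\psi'\|_2^2\le4s/r$. By Plancherel's theorem and the Cauchy–Schwarz inequality, for every $X>0$,

$$\int_{|x|\le1/r}|\hat\psi|\le\sqrt{2s},\qquad\int_{|x|>X}|\hat\psi|\le\frac12\sqrt{\frac{s}{rX}} .$$

In particular $\|\hat\psi\|_1\le2\sqrt s$. Since $rT\ge\Lambda^2$ and $|h|\le\Lambda\sigma$ everywhere,

$$\Big|\sum_wa_w\psi(z\cdot w)\Big|=\Big|\int\hat\psi(x)h(xz)\,dx\Big|\le2\sqrt s\,\sigma+\frac{\sqrt s\,\sigma}{2}.$$

Together with (5.1), this gives $E(\Delta)\le E(r)\le5\sqrt s\,\sigma+4\sigma\le9\sqrt s\,\sigma$. ∎

To compare two $s$-sparse signals $f,g$ that fit the same data within $\sigma$, apply the theorem to $f-g$ with parameters $2s$ and $2\sigma$. It gives $E_{f-g}(\Delta)\le18\sqrt{2s}\,\sigma$, with no separation assumption on either signal.

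**Remark 2.** The order $\sqrt s$ cannot be improved, even with data on all of $\mathbb R^d$. For $s$ a power of two, a Rudin–Shapiro polynomial has $s$ coefficients $\pm1$ and modulus at most $\sqrt{2s}$.

### 5.2 Accuracy of the Frequencies

We finally treat errors in the projected frequencies themselves. For a finitely supported real measure $\mu$ of total mass zero, let $\|\mu\|_*$ be the supremum of $\int\psi\,d\mu$ over all $1$-Lipschitz functions $\psi$. For a difference of probability measures, this is the Wasserstein distance $W_1$. Let $\mu_i$ be the image of $\mu$ under $w\mapsto z_i\cdot w$.

**Corollary 1.** *If $\mu$ has at most $s$ atoms, then*

$$H^{-1}\max_i\|\mu_i\|_*\le\|\mu\|_*\le(3sH)^{4\ell}\max_i\|\mu_i\|_* .$$

*Proof.* The first inequality holds because each projection is $H$-Lipschitz.

For the second, let $\mu\ne0$ and put $\rho=\max_i\|\mu_i\|_*$. By Lemma 1, some $i$ satisfies (2.1) for at least three quarters of the atoms $w$. Testing $\mu_i$ against $(r_w/2-|y-z_i\cdot w|)_+$ gives $|\mu(\{w\})|\,r_w\le2\rho$ for these atoms.

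Fix a nearest neighbor of every atom, and color the atoms red or blue at random. For some coloring, at least $3/16$ of all atoms satisfy the last inequality, are red, and have a blue chosen neighbor. Move the mass of each such atom to that neighbor.

This changes $\mu$ by at most $2s\rho$ in norm. It replaces $\rho$ by at most $(1+2sH)\rho\le3sH\rho$, and it leaves at most $13/16$ of the atoms. After at most $4\ell$ rounds no more than one atom remains, so the measure is zero. The changes sum to at most $2s\rho\sum_{j<4\ell}(3sH)^j\le(3sH)^{4\ell}\rho$. ∎

With the directions of Theorem 3, the sorted projections studied in [12] therefore have distortion $\exp\big((\log sd)^{O(1)}\big)$ using only $(d\log s)^{O(1)}$ directions.

## 6 Conclusion

A fixed family of $O(d\log s)$ planes or $O(d\log^2s)$ lines removes the worst case scenario for every $s$-sparse signal. It controls near collisions at all scales and is described by $(d\log s)^{O(1)}$ bits. A polynomially larger family has word length logarithmic in $d$, and both families of lines give the optimal order of noise amplification.

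Two gaps with Proposition 1 remain. We have not determined whether $O(d\log s)$ lines suffice with entries of this length, or whether $(d\log s)^{O(1)}$ lines suffice with height polynomial in $s$ and $d$.
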